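\documentclass[11pt]{article}

\usepackage{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{parskip}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\dnu}{\,\mathrm{d}\nu}

\begin{document}

\title{Filtered multi-probe consistent hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Abstract}

We attach a random filter to each probe of multi-probe consistent hashing. On a
word RAM with $\Theta(\ln n)$-bit words and fully random hash functions, the
resulting algorithm stores $n$ nodes in $O(n)$ words, updates in $O(1)$ expected
amortized time, and assigns a key in $O(K)$ expected time. For any fixed
$\delta > 0$ and $2 \leq K \ll \sqrt{n}/\ln n$, its peak-to-average load ratio is
\[
1 + O\left(\frac{1}{K (\ln n)^{1/2-\delta}}\right)
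\]
with high probability, against $1 + \frac{1}{K-1}$ without filters. The ratio
therefore tends to 1 with linear space and constant time. Placement is still
monotone and depends only on the current set of nodes. We also show that, for
identifiers of at least $3\log_2 n$ bits, these two properties together with
linear space and constant lookup time force a ratio of at least
$1 + (\ln n)^{-O(1)}$.

\section{Introduction}

A consistent hash, in the sense of Karger et al.\ \cite{Karger}, is a rule by
which clients send keys to nodes without consulting one another. Two properties
make this work. The rule is \emph{stateless}: once the hash functions are fixed,
the node chosen depends only on the key and the set of live nodes. It is also
\emph{monotone}: when nodes are added, a key either stays where it is or moves
to a new node.

The load of a node is the fraction of keys that it receives. With $n$ nodes the
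\emph{peak-to-average load ratio} is $n$ times the largest load. Appleton and
O'Reilly \cite{AO} set four goals for an ideal consistent hash:
\begin{enumerate}
  \item Memory linear in $n$.
  \item Insertion and removal of nodes in constant time.
  \item Assignment of a key in constant time.
  \item A ratio of $1 + \varepsilon$ with $\varepsilon$ small.
\end{enumerate}
We know of no earlier stateless monotone algorithm for arbitrary node sets that
has $\varepsilon \to 0$ while meeting the first and third goals.

Karger et al.'s \emph{ring consistent hash} \cite{Karger} needs
$\Theta(\frac{\ln n}{\varepsilon^2})$ copies of every node. Thaler and
Ravishankar's \emph{highest random weight} algorithm \cite{Thaler} has ratio 1,
but examines all $n$ nodes on each lookup.

Appleton and O'Reilly's \emph{multi-probe consistent hash} \cite{AO} is the
closest earlier work. It keeps one copy of each node on a ring, probes the ring
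at $K$ points per key, and picks the node that follows a probe most closely.
Their main theorem gives a ratio of $\frac{K}{K-1} + o(1)$ for
$2 \leq K \ll \sqrt{n}/\ln n$, with linear memory and constant update time. With
constant lookup time, however, the ratio stays bounded away from 1.

Guan's \emph{local rendezvous hashing} \cite{Guan} runs highest random weight on
the $C$ nodes that follow a key on a ring with $J$ copies per node. Guan reports
a ratio of $1 + O(\sqrt{\ln n/(JC)})$. We too gain from averaging over ring
neighbors. In that algorithm, though, a lookup pays for all $C$ of them, and
adding a node to the ring can move keys between old nodes.

Other algorithms obtain better balance in a different setting. Jump and power
consistent hash \cite{Lamping, Leu} need consecutively numbered nodes.
AnchorHash, DxHash and MementoHash \cite{Anchor, Dx, Memento} permit arbitrary
removals, but clients must share a numbering of the nodes or a history of the
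updates. Maglev \cite{Maglev} is not monotone. In consistent hashing with bounded
loads \cite{Mirrokni, Aamand}, the place of one key depends on the other keys.

We present \emph{filtered multi-probe consistent hash}, which is stateless and
monotone and meets all four goals with $\varepsilon \to 0$. Assume fully random
hashing and $w$-bit words, and let $n \geq w^3$ and $2 \leq K \leq \sqrt{n}/w$.
The algorithm takes $O(n)$ words, $O(1)$ expected amortized time per update and
$O(K)$ expected time per lookup (Theorem \ref{theorem:time}). For any fixed
$\delta > 0$ it achieves, with high probability,
\begin{equation} \label{equation:epsilon}
\varepsilon = O\left(\frac{\sqrt{\ln n}}{K w^{1-\delta}}\right)
\end{equation}
(Theorem \ref{theorem:peak}). For $w = \Theta(\ln n)$ this divides the excess load
of multi-probe consistent hash by $\Omega((\ln n)^{1/2-\delta})$ over the whole
range of $K$ in \cite{AO}, at the same asymptotic cost. Wider words give a larger
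gain. Theorem \ref{theorem:lower} shows that, when
$3\log_2 n \leq w = O(\ln n)$, no stateless monotone algorithm with linear space
and constant lookup time gains more than a polylogarithmic factor.

\section{Analysis}

We use a word RAM with multiplication. Node identifiers are arbitrary $w$-bit
words, so $n \leq 2^w$. Hash functions are fully random and return $O(1)$ words
in constant time. The nodes and the sequence of updates are chosen independently
of them. Formally, the load $L_v$ of node $v$ is the probability that a key is
assigned to $v$, taken over the key's hashes with the node hashes held fixed.

Fix $0 < \delta < \frac12$. Constants in the upper bounds may depend on $\delta$,
and we take $w$ to be large in terms of $\delta$.

\subsection{Hashing keys $K$ ways without filters}

This subsection is motivation only. In multi-probe consistent hash the winning
probe travels about $\frac{1}{Kn}$ of the ring. A typical node loses about a
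$\frac1K$ share of its keys because its predecessor intercepts the probe. A node
with a distant predecessor loses almost nothing, and such nodes set the peak.

Suppose instead that each probe ignores all but a random $\frac{1}{r^2K}$
fraction of the nodes. The winning probe then passes about $r^2$ nodes. The
expected loss is still about $\frac1K$, but it is now a sum of $r^2$ small terms,
so it fluctuates by only $\frac{1}{Kr}$. The difficulty is to pass $r^2$ nodes in
constant time. We choose filters for which this can be done with $r$ nearly as
large as $w$. One factor of $r$ comes from storing $r$ very short copies of each
node, and the other from testing $r$ copies in one instruction.

\subsection{Hashing nodes to lines}

Choose primes $r \in [\frac12 w^{1-\delta}, w^{1-\delta}]$ and $p \in [K, 2K]$.
Put $Q = r^2p$ and $N = 2^{2w}$. None of these depends on $n$.

Hash each node $v$ to a \emph{position} $x_v \in \mathbb{Z}_N$ and a \emph{label}
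$(\ell_v^1, \ell_v^2, \ell_v^3)$. The label consists of three independent uniform
lines $z \mapsto \alpha z + \beta$, over $\F_r$, $\F_r$ and $\F_p$ respectively.
A \emph{filter} is a triple of points $(z_i, a_i)$, one in each of the three
planes. It \emph{accepts} $v$ if $\ell_v^i(z_i) = a_i$ for $i = 1, 2, 3$. Let
$\Phi_v$ be the set of filters that accept $v$.

Every label is accepted by exactly a $\frac1Q$ fraction of the filters, and every
filter accepts a random label with probability $\frac1Q$. We also need the usual
pairwise independence of a random line \cite{Carter}, in the following form.

\begin{lemma} \label{lemma:overlap}
Fix the label of $v$ and let the label of $u$ be random. Then
$\kappa = |\Phi_u \cap \Phi_v|/|\Phi_v|$ satisfies $\E\kappa^2 \leq 8/Q^2$.
\end{lemma}

\begin{proof}
We have $\kappa = \kappa_1\kappa_2\kappa_3$, where $\kappa_i$ is the fraction of
arguments at which $\ell_u^i$ and $\ell_v^i$ agree. The factors are independent.
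Over a field of size $q$, $\E\kappa_i^2$ is the probability of agreeing at two
independent uniform arguments, which is
$\frac1q \cdot \frac1q + (1 - \frac1q)\frac{1}{q^2} \leq \frac{2}{q^2}$.
\end{proof}

\subsection{Hashing keys $K$ ways with filters}

A \emph{probe} is a pair $(y, \phi)$ of a position and a filter. Its
\emph{distance} to node $v$ is $(x_v - y) \bmod N$ if $\phi$ accepts $v$, and
$\infty$ otherwise. Hash each key to $K$ independent uniform probes. The
\emph{score} of a node is its least distance from these probes. The key is
assigned to the live node of least score. Ties, including ties at $\infty$, go to
the smaller identifier.

Theorem \ref{theorem:peak} bounds the peak load of this rule. We first bound how
much of a space can escape a union of random sets. The proof is a martingale
version of the lower-tail argument for nonnegative variables \cite{Maurer}.

\begin{lemma} \label{lemma:cover}
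Let $A_1, \ldots, A_m$ be independent random subsets of a finite probability
space $(\Omega, \mu)$. Suppose that each $A_i$ contains each point with
probability $\theta$, and that $\E\mu(A_i)^2 \leq \sigma^2$. Then for any
$\Lambda > 0$, with probability at least $1 - e^{-\Lambda}$,
\[
\mu\Big(\Omega \setminus \bigcup_i A_i\Big)
\leq (1-\theta)^m + \sigma\sqrt{2m\Lambda}.
\]
\end{lemma}

\begin{proof}
The case $\sigma = 0$ is trivial. Let
$U_i = \Omega \setminus (A_1 \cup \dots \cup A_i)$, and define
\[
M_i = (1-\theta)^{m-i}\mu(U_i), \qquad
Y_i = (1-\theta)^{m-i}\mu(U_{i-1} \cap A_i).
\]
Write $\E_i$ for expectation given $A_1, \ldots, A_{i-1}$. Since
$\E_i\mu(U_{i-1} \cap A_i) = \theta\mu(U_{i-1})$, we have
$M_i - M_{i-1} = \E_iY_i - Y_i$. Also $0 \leq Y_i \leq \mu(A_i)$. As
$e^{-y} \leq 1 - y + y^2/2$ for $y \geq 0$, every $\lambda > 0$ satisfies
\[
\E_i e^{\lambda(M_i - M_{i-1})}
\leq e^{\lambda\E_iY_i}\left(1 - \lambda\E_iY_i + \lambda^2\sigma^2/2\right)
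\leq e^{\lambda^2\sigma^2/2}.
\]
Hence $\E e^{\lambda(M_m - M_0)} \leq e^{m\lambda^2\sigma^2/2}$. Apply Markov's
inequality with $\lambda = \sqrt{2\Lambda/m}/\sigma$.
\end{proof}

\begin{theorem} \label{theorem:peak}
Let $c > 0$ be a constant, $n \geq w^3$ and $2 \leq K \leq \sqrt{n}/w$. For any
set of $n$ nodes, with probability at least $1 - n^{-c}$ over fully random node
hashes, the peak-to-average load ratio is
$1 + O\big(\frac{\sqrt{\ln n}}{Kw^{1-\delta}}\big)$.
\end{theorem}

\begin{proof}
Put
\[
\Lambda = (c+4)\ln n, \qquad \xi = \frac{\sqrt{\Lambda}}{Kr}, \qquad
\gamma = \sqrt{\frac{2\Lambda}{n}}.
\]
We must show that $nL_v \leq 1 + O(\xi)$ for all $v$. From $Kr \leq \sqrt{n}$ we
get $\gamma \leq 2\xi$ and $\xi \geq n^{-1/2}$. In particular we may assume that
$n$ is large in terms of $c$. The hypotheses also give
\begin{equation} \label{equation:Q}
Q \leq 2Kr^2 \leq 2w\sqrt{n} \leq 2n^{5/6},
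\end{equation}
so the cutoff $d_0 = \lceil \Lambda NQ/n \rceil$ is less than $N$.

For an integer $0 \leq d < N$, let $G(d)$ be the fraction of probes whose distance
to every node is at least $d$. Let $H_v(d)$ be the fraction of filters in
$\Phi_v$ that accept no node at positions $x_v - d, \ldots, x_v - 1$. Both are
nonincreasing in $d$.

If $v$ wins a key with score $d$, then one probe has position $x_v - d$ and a
filter counted by $H_v(d)$, and each other probe is counted by $G(d)$. If $v$
wins with score at least $d_0$, the first probe is counted by $G(d_0)$. So,
however ties are broken,
\begin{equation} \label{equation:load}
L_v \leq \frac{K}{NQ}\sum_{0 \leq d < d_0} H_v(d)\,G(d)^{K-1} + G(d_0).
\end{equation}

For a given $d$, write $\theta = \frac{d}{NQ}$, $\tau = nK\theta$ and
$h = (1-\theta)^{n-1}$. Apply Lemma \ref{lemma:cover} to the space of all probes,
with $A_u$ the probes at distance less than $d$ from $u$. Here $\mu(A_u) = \theta$
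always. With probability at least $1 - e^{-\Lambda}$,
\begin{equation} \label{equation:G}
G(d) \leq h + \theta\sqrt{2n\Lambda} = h + \gamma\tau/K.
\end{equation}
Next fix the hashes of $v$ and apply the lemma to the space $\Phi_v$. For
$u \neq v$, let $A_u = \Phi_u \cap \Phi_v$ if $x_u$ is one of the $d$ positions
before $x_v$, and let $A_u$ be empty otherwise. Each filter lies in $A_u$ with
probability $\theta$. By Lemma \ref{lemma:overlap} we may take
$\sigma^2 = \frac{d}{N}\cdot\frac{8}{Q^2} = 8\theta/Q$. Since $Q \geq Kr^2$, with
probability at least $1 - e^{-\Lambda}$,
\begin{equation} \label{equation:H}
H_v(d) \leq h + 4\sqrt{\frac{\tau\Lambda}{KQ}} \leq h + 4\xi\sqrt{\tau}.
\end{equation}

Let $\Delta = \lfloor N/n^2 \rfloor \geq 1$, and call the multiples of $\Delta$ in
$[0, d_0)$ \emph{grid points}. There are at most $2n^2$ of them. We have
$\E G(d_0) = (1 - \frac{d_0}{NQ})^n \leq e^{-\Lambda}$. So, except with
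probability $(2n^2(n+1) + n^2)e^{-\Lambda} \leq n^{-c}$, we have
$G(d_0) \leq n^{-2}$, and (\ref{equation:G}) and (\ref{equation:H}) hold for all
nodes and grid points. Assume this from now on.

Consider a grid point. Then $\zeta = \tau/K$ lies in $[0, \Lambda)$, and
$h \leq e^{-\zeta/2}$. Put $\lambda = \frac{1}{4(c+4)}$. For large $n$,
\[
e^{-\lambda\zeta} - e^{-\zeta/2} \geq n^{-1/4}\left(1 - e^{-\zeta/4}\right)
\geq \frac{n^{-1/4}\zeta}{4 + \Lambda} \geq \gamma\zeta.
\]
Thus (\ref{equation:G}) gives $G \leq e^{-\lambda\zeta}$, and so
$G^{K-1} \leq e^{-\lambda\tau/2}$. We also have
$hG^{K-1} \leq h^K + \gamma\tau G^{K-1}$. This is clear if $G \leq h$, and
otherwise it follows from
\[
h\left(G^{K-1} - h^{K-1}\right) \leq h(K-1)(G-h)G^{K-2} \leq \gamma\tau G^{K-1}.
\]
Combining these bounds with (\ref{equation:H}),
\begin{equation} \label{equation:term}
H_vG^{K-1} \leq e^{-(1-1/n)\tau}
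+ \xi\left(4\sqrt{\tau} + 2\tau\right)e^{-\lambda\tau/2}.
\end{equation}

The grid points have $\tau = 0, \eta, 2\eta, \ldots$, where
$\eta = \frac{nK\Delta}{NQ} \leq \frac1n$. Bound each term of
(\ref{equation:load}) by its value at the last grid point not exceeding $d$. Then
(\ref{equation:term}) gives
\begin{align*}
nL_v & \leq \eta\sum_{i \geq 0} e^{-(1-1/n)i\eta}
 + \xi\eta\sum_{i \geq 0}\left(4\sqrt{i\eta} + 2i\eta\right)e^{-\lambda i\eta/2}
 + \frac1n \\
 & \leq \eta + \frac{n}{n-1} + O(\xi) + \frac1n = 1 + O(\xi). \qedhere
\end{align*}
\end{proof}

Since $w \geq \log_2 n$, two probes already give a ratio of
$1 + O((\ln n)^{-1/2+\delta})$.

\subsection{Other properties}

The filters leave consistency intact.

\begin{theorem} \label{theorem:other}
Filtered multi-probe consistent hash has the following properties.
\begin{enumerate}
  \item It is stateless and monotone, for all hash values and all nonempty node
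    sets.
  \item Let $S$ and $S'$ be nonempty node sets whose union satisfies the
    hypotheses of Theorem \ref{theorem:peak}. With the probability given there,
    the fraction of keys that they assign differently is at most
    $(1+\varepsilon)\,|S \triangle S'|/|S \cup S'|$, with $\varepsilon$ as in
    (\ref{equation:epsilon}).
\end{enumerate}
\end{theorem}

\begin{proof}
A score depends only on the key and the node. So each key orders all identifiers
once and for all, and takes the first live one. This proves the first part. It
also shows that $S$ and $S'$ agree on a key unless $S \cup S'$ assigns that key
to a node of $S \triangle S'$. Now apply Theorem \ref{theorem:peak} to
$S \cup S'$.
\end{proof}

\subsection{Performance summary}

\begin{table}[ht]
  \centering
  \caption{Cost of a ratio of $1+\varepsilon$, for $w = \Theta(\ln n)$ and
    $\frac{\ln n}{\sqrt{n}} \ll \varepsilon \leq 1$}
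  \label{table:summary}
  \renewcommand{\arraystretch}{1.4}
  \begin{tabular}{|r || r | r | r |}
    \hline
     & Ring & Multi-probe & Filtered multi-probe \\
    \hline
    Memory (words) & $O(\frac{n\ln n}{\varepsilon^2})$ & $O(n)$ & $O(n)$ \\
    Update time & $O(\frac{\ln n}{\varepsilon^2})$ & $O(1)$ & $O(1)$ \\
    Assignment time & $O(1)$ & $O(\frac{1}{\varepsilon})$ &
      $O\big(1 + \frac{1}{\varepsilon(\ln n)^{1/2-\delta}}\big)$ \\
    Stateless and monotone & Yes & Yes & Yes \\
    \hline
  \end{tabular}
\end{table}

Table \ref{table:summary} sets the algorithm beside its two predecessors. Times
are expected, and update times are amortized. The next two sections establish
the costs in the last column.

\section{Implementation}

The data structure packs short hash values into words, as in the set
intersection algorithms of Bille, Pagh and Pagh \cite{Bille}. It is made dynamic
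by the method of Bentley and Saxe \cite{Bentley}. Its layout depends on the order
of updates, but its answers do not.

\textbf{Epochs and segments.} An epoch that starts with $n_0$ live nodes lasts
for $1 + \lfloor n_0/2 \rfloor$ updates. Its last update ends by inserting the
live nodes into a fresh structure for the next epoch. Let $s$ be the largest
power of two not exceeding $\max(1, n_0/r^2)$. Cut the ring into $s$ equal
\emph{segments}.

Each segment keeps an array of \emph{records} for the nodes positioned in it, in
order of arrival. A record holds an identifier and a live bit. A chained hash
table, with its own hash function, maps identifiers to records. A removal clears
the live bit. An insertion sets it, first appending a record if the node has
none. Arrays double when full and are discarded at the end of the epoch.

\textbf{Codes.} The first $w^3$ records of a segment also have a \emph{code}. This
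is the index of the record together with the coefficients of $\ell^1$ and
$\ell^2$, and takes $O(\log w)$ bits whatever the value of $K$. Each code is given
a field of $\Theta(\log w)$ bits, wide enough for the arithmetic below. The codes
of a segment are stored in order of arrival, $B$ to a word, where
$B = \Theta(w/\log w)$ is a power of two. As $w$ is large, $B \geq r$.

We use two standard operations on packed words. Like the primes, the $O(\log w)$
masks that they need are constants of the program.

First, we can test $\ell^i(z) = a$ in all fields of a word in $O(1)$ time, for
$i = 1, 2$. Masking, one multiplication and one addition give
$x = \alpha z + \beta < w^2$ in every field. We reduce modulo $r$ using
$\lfloor x/r \rfloor = \lfloor x\lceil 2^g/r \rceil/2^g \rfloor$, where
$g = \lceil 3\log_2 w \rceil$, and compare by subtracting under a spare bit. The
fields that pass are listed in $O(1)$ time each, since the leading bit of a word
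can be found in constant time \cite{Fredman}.

Second, we can sort $k \leq w^3$ words of codes by $\ell^1(z)$ in $O(k\log^2 w)$
time, as in the packed sorting of Albers and Hagerup \cite{Albers}. Write
$\ell^1(z)$ in the high bits of each field, pad to a power of two, and run
Batcher's bitonic network \cite{Batcher}. Each of its $O(\log^2 w)$ rounds
compares field $i$ with field $i \oplus 2^j$ for a single $j$, in a direction
given by one bit of $i$. A round therefore takes $O(1)$ time per word.

\textbf{Runs.} Let $b = \lceil w^{\delta/2} \rceil$. Write the number of full
words of codes in a segment as $\sum_i k_ib^i$, with $0 \leq k_i < b$. There are
at most $6/\delta + 1$ digits. Divide these words into consecutive \emph{runs} of
$k_ib^i$ words, starting from the leading digit. For each run and each
$z \in \F_r$, store a copy of the run sorted by
$\ell^1(z) \in \{0, \ldots, r-1\}$. A run in words $[j, j')$ keeps its $r$ copies
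in words $[rj, rj')$ of a second array. When another word fills, one digit
increases and the lower digits vanish. We rebuild the copies for that one run.

\textbf{Searching a segment.} To list the live nodes of a segment that a filter
accepts, treat each run in turn. If the run has $k$ codes, open its copy for
$z_1$ at the word containing rank $\lfloor ka_1/r \rfloor$, counting from zero.
Read words leftwards until one begins with a value below $a_1$, and rightwards
until one ends with a value above $a_1$, stopping also at the ends of the copy.
These words contain every code of the run with $\ell^1(z_1) = a_1$.

Apply the first two tests of the filter to each word read, and to the segment's
partly filled word. For each code that passes, fetch the record and check the
third test and the live bit. Records without codes are checked one by one.

\textbf{Assigning a key.} Proceed in rounds $j = 0, \ldots, s-1$. In round $j$,
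each probe searches the segment $j$ places after the one containing its position.
Keep the least pair of distance and identifier found so far. After round $j$ each
probe has found all live nodes at distance at most $jN/s$. So if the least
distance is at most $jN/s$, we have the correct node and stop. After the last
round every finite distance has been found. If there was none, scan all records
for the least live identifier.

\section{Performance}

We first bound the cost of this implementation, and then ask how much better any
algorithm could do.

\subsection{Timings}

Between updates there are at most $3n_0/2$ records, and
$n_0/2 \leq n \leq 3n_0/2$. The set of nodes with records does not depend on the
hashes. Since $s \geq n_0/(2r^2)$, the number of records in a given segment is
binomial with mean at most $3r^2$.

\begin{lemma} \label{lemma:search}
For a fixed segment and a fixed filter, the search time $T$ satisfies
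$\E T^2 = O(1)$.
\end{lemma}

\begin{proof}
Condition on all hashes other than the labels. This fixes the number $m$ of
records in the segment and their division into $O(1)$ runs. Take a run with
$k \leq m$ codes. Let $X \sim \Bin(k, a_1/r)$ count those with
$\ell^1(z_1) < a_1$, and let $Y \sim \Bin(k, 1/r)$ count those with
$\ell^1(z_1) = a_1$. The search reads
\[
O\left(1 + \frac{|X - ka_1/r| + Y}{B}\right)
\]
words of this run. We have $\E(X - ka_1/r)^2 \leq m$,
$\E Y^2 \leq m/r + m^2/r^2$ and $B \geq r$. So the number of words has second
moment $O(1 + m^2/r^4)$.

The same bound holds for the number of records that pass the first two tests,
which is $\Bin(m, 1/r^2)$. The number of records without codes is
$\max(0, m - w^3) \leq m^3/w^6$. Hence
\[
\E T^2 = O\left(1 + \frac{\E m^2}{r^4} + \frac{\E m^6}{w^{12}}\right) = O(1),
\]
because $\E m^2 = O(r^4)$, $\E m^6 = O(r^{12})$ and $r \leq w$.
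\end{proof}

\begin{theorem} \label{theorem:time}
With fully random hashing, any fixed sequence of updates from the empty set takes
$O(1)$ expected amortized time per update. Whenever $n \geq w^3$ and
$2 \leq K \leq \sqrt{n}/w$, the structure occupies $O(n)$ words and assigns any
fixed key in $O(K)$ expected time.
\end{theorem}

\begin{proof}
Memory: The sorted copies in a segment with $m$ records take at most
$rm/B \leq m$ words. Everything else takes $O(n_0 + s + \log w) = O(n)$ words.

Updates: Suppose a segment receives $m$ records in an epoch, including those
inserted at its start. The run for digit $i$ is rebuilt at most $m/(Bb^i)$ times,
at a cost of $O(rb^{i+1}\log^2 w)$ each time. Summed over the $O(1)$ digits, this
is
\[
O\left(\frac{m\,r\,b\log^2 w}{B}\right)
= O\left(m\,w^{-\delta/2}\log^3 w\right) = O(m).
\]
All other work takes $O(1)$ expected amortized time per record or update. The
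$O(n_0 + 1)$ cost of starting an epoch is charged to the $\Omega(n_0 + 1)$ updates
of the previous one.

Lookups: Fix the key's probes. Suppose that their points $(z_3, a_3)$ take $k$
distinct values, and select one probe for each value. Let $d \leq N$ and
$\theta = \frac{d}{NQ}$. A node is at distance less than $d$ from a given selected
probe with probability $\theta$. It is that close to two given selected probes
with probability at most $\theta/p$, because its third line must pass through a
second point. Since $k \leq p$, its score is below $d$ with probability at least
$k\theta - \binom{k}{2}\theta/p \geq k\theta/2$. The nodes are independent, so
\begin{equation} \label{equation:tail}
\Pr(\text{every live node has score at least } d)
\leq \exp\left(-\frac{nkd}{2NQ}\right).
\end{equation}

As $n \geq w^3$ we have $n_0 \geq r^2$, and so $s \leq 2n/r^2$. Also
$Q \leq 2Kr^2$. Taking $d = (j-1)N/s$ shows that round $j \geq 1$ is reached with
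probability at most $e^{-(j-1)k/(8K)}$. By Lemma \ref{lemma:search} and the
Cauchy--Schwarz inequality, the rounds have expected total cost
\[
O(K)\Big(1 + \sum_{j \geq 1} e^{-(j-1)k/(16K)}\Big) = O(K^2/k).
\]
By (\ref{equation:tail}) with $d = N$ and (\ref{equation:Q}), the final scan
happens with probability at most $\exp(-n^{1/6}/4)$. It adds $O(1)$ to the
expectation.

It remains to average over the probes. We have $K/k \leq 1 + K - k$, and $K - k$
is at most the number of pairs of probes with the same point $(z_3, a_3)$. Thus
$\E(K/k) \leq 1 + \binom{K}{2}/p^2 \leq \frac32$.
\end{proof}

\subsection{Limits on the peak-to-average load ratio}

Now consider any stateless monotone algorithm, defined on all nonempty subsets of
the set $U$ of $w$-bit identifiers. Keys come from a probability space with
measure $\nu$. (For our algorithm, identify a key with its probes.) The random
choices of the algorithm form a \emph{seed}, which is free to store and to read.
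For each seed, a set of $n$ nodes is represented by an array of words. If there
are several representations, fix one. For each seed and key, the lookup is a
decision tree that reads words of the array and returns an identifier. Notation
in this subsection is independent of the earlier proofs.

The proof uses cell sampling \cite{Panigrahy, Larsen} to show that many
identifiers are each associated with a single word. Identifiers associated with
the same word compete for the same keys, and this makes their loads fluctuate.

\begin{theorem} \label{theorem:lower}
There is an absolute constant $C$ with the following property. Let $n \geq 2$ be
a power of two, $w \geq 3\log_2 n$ and $M, t \geq 1$. Suppose that, for every set
of $n$ nodes, a stateless monotone algorithm uses at most $Mn$ words, reads at
most $t$ words per lookup in expectation over the seed and the key, and has
peak-to-average load ratio at most $1+\varepsilon$ with probability at least
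$1-\varepsilon$. Then
\[
\varepsilon \geq (Mw)^{-Ct} - \frac{C}{n}.
\]
\end{theorem}

\begin{proof}
By taking $C$ large we may assume that $n$ is large, $\varepsilon$ is below a
small absolute constant, and $M \leq n$. Let $\mu$ be the uniform measure on $U$,
and write $y_+ = \max(y, 0)$.

For a given seed and key, order $U$ by repeatedly removing the node that the key
is assigned to. By monotonicity every set assigns the key to its first member in
this order, as observed in \cite{Karger}. Let $\rho_x(v)$ be the measure of the
identifiers that strictly precede $v$ for key $x$. Put
$\Gamma(v) = \{x : \rho_x(v) < 1/n\}$. Each key lies in $\Gamma(v)$ for exactly a
$\frac1n$ fraction of the identifiers $v$.

\emph{Fixing the seed.} Draw $u_1, \ldots, u_n$ independently from $\mu$, and let
$S$ be their set. They are distinct except with probability at most $1/n$. Let
$L$ be the measure of the keys for which none of $u_2, \ldots, u_n$ strictly
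precedes $u_1$. For each seed define $D = \E|nL - 1|$.

For each key, $\rho_x(u_1)$ is uniform on the multiples of $1/|U|$ in $[0, 1)$.
So $\E\,nL \leq 1 + n/|U| \leq 1 + 1/n$. If the $u_i$ are distinct, $L$ is the
load of $u_1$ and the loads sum to 1. The average of $(1 - nL_v)_+$ over
$v \in S$ then equals the average of $(nL_v - 1)_+$. It is always at most 1, and
it is at most $\varepsilon$ when the ratio is at most $1+\varepsilon$. By
symmetry, $\E(1 - nL)_+$ averages at most $2\varepsilon + 1/n$ over the seed.
Since $|y - 1| = 2(1-y)_+ + y - 1$, the average of $D$ is at most
$4\varepsilon + 3/n$.

Count a lookup as reading no words when the $u_i$ are not distinct. By Markov's
inequality we can fix a seed for which a lookup in $S$ reads at most $3t$ words
in expectation and
\begin{equation} \label{equation:D}
D \leq 12\varepsilon + 9/n.
\end{equation}
Put $g(v) = n\nu(\Gamma(v))$. Then
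$\E(nL \mid u_1 = v) \geq g(v)(1 - \frac1n)^{n-1} \geq g(v)/3$, and therefore
\begin{equation} \label{equation:g}
\int (g - 3)_+ \,\mathrm{d}\mu \leq 3D.
\end{equation}

\emph{Fixing a node set.} Let $T = \lceil 48t \rceil$ and $\gamma = 10^{-4}$. Call
a key \emph{good} if the $u_i$ are distinct, its lookup reads at most $T$ words,
and it lies in no $\Gamma(u_i)$. The good keys have expected measure at least
$(1 - \frac1n)^n - \frac{1}{16} - \frac1n \geq \frac18$. So with probability at
least $\frac1{16}$ their measure is at least $\frac1{16}$.

A \emph{fragment} is a partial array that specifies at most $\gamma n/w$ words. It
\emph{excludes} $v$ if the lookup of some key can be completed within the
fragment and returns an identifier that $v$ strictly precedes for that key. A
fragment of the array for $S$ excludes no member of $S$. Since $Mn \leq 2^w$,
there are at most $(2^{2w}+1)^{\gamma n/w} \leq e^{2\gamma n}$ fragments. The set
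$S$ avoids a given set of measure at least $3\gamma$ with probability at most
$e^{-3\gamma n}$. As $e^{-\gamma n} < \frac{1}{16}$, we can fix a set $S$ of $n$
nodes such that:
\begin{enumerate}
  \item[(a)] its set $R$ of good keys has $\nu(R) \geq \frac1{16}$;
  \item[(b)] every fragment of its array excludes measure less than $3\gamma$.
\end{enumerate}
The function $n\nu(\Gamma(v) \cap R)$ is at most $g(v)$ and has mean $\nu(R)$. Let
$U_0$ be the set where it is at least $\frac{1}{32}$. By (\ref{equation:g}),
$\frac1{16} \leq \frac1{32} + 3\mu(U_0) + 3D$. Our assumptions and
(\ref{equation:D}) give $3D \leq \frac{1}{64}$, so
$\mu(U_0) \geq \frac{1}{192}$.

\emph{Attaching identifiers to words.} Let $R_j$ be the set of good keys whose
lookup reads word $j$. Define
\[
A = \frac{2Tw}{\gamma}, \qquad \pi = \frac{\gamma^2}{2Mw}, \qquad
k = \lceil \pi^{-T} \rceil, \qquad \alpha = \frac{1}{32kT}.
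\]
Call word $j$ \emph{heavy} if $\nu(R_j) > A/n$, and \emph{light} otherwise. At
most $Tn/A = \frac{\gamma n}{2w}$ words are heavy. Say that $v \in U_0$ is
\emph{attached} to a light word $j$ if $\nu(\Gamma(v) \cap R_j) \geq \alpha/n$.

Keep all heavy words, and keep each light word independently with probability
$\pi$. By Markov's inequality the kept words form a fragment except with
probability at most $\gamma$.

Let $v \in U_0$ be attached to no word. We can choose $k$ keys of
$\Gamma(v) \cap R$ in turn so that no two choices read a common light word.
Indeed, the earlier choices rule out keys of measure at most
$(k-1)T\alpha/n < \frac{1}{32n}$. (A key that reads no light word may be
repeated.) Each of these $k$ lookups stays within the kept words with probability
at least $\pi^T$, independently. Each returns a node that $v$ strictly precedes,
because its key is good and lies in $\Gamma(v)$. So the kept words exclude $v$
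with probability at least $\frac12$.

If such $v$ had measure at least $8\gamma$, the expected excluded measure would be
at least $4\gamma$. Outcomes that are not fragments contribute at most $\gamma$,
so this would contradict (b). The attached identifiers therefore have measure at
least $\frac1{192} - 8\gamma \geq 2\gamma$.

Give each attached identifier to one word that it is attached to. Cut the
identifiers of each word into \emph{blocks} of exactly
$\lfloor \gamma|U|/(Mn) \rfloor$ members, and drop the remainders. The dropped
measure is at most $\gamma$. Each block has the same measure $\beta$, with
$\frac{\gamma}{2Mn} \leq \beta \leq \frac{\gamma}{Mn}$, and there are at least
$\gamma/\beta$ blocks.

\emph{Bounding $D$ from below.} Keep these blocks and the sets $R_j$, and draw
$u_1, \ldots, u_n$ afresh. Condition on $u_1 = v$, where $v$ lies in a block $I$.
Let $Z$ indicate that none of $u_2, \ldots, u_n$ lies in $I$. For a key $x$, write
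$\rho = \rho_x(v)$ and $y = (1-\rho)(1-\beta)$. Let $\omega$ be the measure of the
members of $I$ that strictly precede $v$. Using $|Z - \E Z| \leq 1$ and then
convexity,
\begin{align*}
\E\big(|nL - 1| \bigm| u_1 = v\big) & \geq \mathrm{Cov}(nL, Z)
 = n\int\left((1 - \rho - \beta + \omega)^{n-1} - y^{n-1}\right)\dnu \\
 & \geq n(n-1)\int y^{n-2}(\omega - \rho\beta)\dnu \\
 & \geq \frac{n(n-1)}{9}\int_{\Gamma(v)}\omega\dnu
   - \beta n(n-1)\int\rho(1-\rho)^{n-2}\dnu.
\end{align*}
The last step uses $y^{n-2} \geq (1 - \frac1n)^{2(n-2)} \geq \frac19$ on
$\Gamma(v)$.

Integrate this over all $v$ in the blocks. For each key, the mean of
$\rho(1-\rho)^{n-2}$ over the whole of $U$ is at most
$\frac{1}{n(n-1)} + \frac{1}{|U|}$. So the subtracted term contributes at most
$2\beta \leq 1/n$.

For the first term let $f_I(x) = \mu\{v \in I : x \in \Gamma(v)\}$. Counting pairs
shows that the integral of $\omega$ over these $v$ is
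$\frac12(f_I^2 - f_I/|U|)$. Since $\sum_I f_I \leq 1/n$ and $|U| \geq n^3$,
\[
D \geq \frac{n(n-1)}{18}\sum_I\int f_I^2\dnu - \frac2n.
\]
If $I$ belongs to word $j$, then $\int_{R_j} f_I\dnu \geq \beta\alpha/n$ and
$\nu(R_j) \leq A/n$. The Cauchy--Schwarz inequality gives
$\int f_I^2\dnu \geq \beta^2\alpha^2/(An)$. Summing over the blocks,
\[
D \geq \frac{\gamma^2\alpha^2}{72AM} - \frac2n \geq (Mw)^{-O(t)} - \frac2n.
\]
Together with (\ref{equation:D}) this proves the theorem.
\end{proof}

\section{Discussion}

Ring consistent hash drives $\varepsilon$ to zero by spending more memory per
node, and multi-probe consistent hash does so by spending more time per key. With
filters, $\varepsilon$ tends to zero while memory per node, update time and
lookup time all stay constant.

For $3\log_2 n \leq w = O(\ln n)$ and $n$ a power of two, our theorems show that
the best $\varepsilon$ for a stateless monotone algorithm with linear memory and
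constant lookup time is $(\ln n)^{-\Theta(1)}$. They do not determine the
exponent. Our algorithm reaches any exponent below $\frac12$, while the lower
bound permits one proportional to the number of words read. For polynomially
small $\varepsilon$ the gap in lookup time is much wider.

The improvement is asymptotic, and we have made no measurements. A 64-bit word
holds too few codes for us to expect a practical gain, so wide vector registers
would be the natural place to try the algorithm. We give no guarantee of balance
or lookup time below $w^3$ nodes, and we have not studied hash functions of
limited independence.

\end{document}
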